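# Adaptive Hierarchical Sensing with Jumps: The Deterministic Sampling Complexity of Compressible Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-AHS algorithm of Schütze, Barth and Martinetz takes about $2KL$ adaptive measurements, where $L\approx\log_2(N/K)$. It collects the $k\le K$ largest coefficients of every signal that satisfies a non-cancellation condition. We present a deterministic algorithm, J-AHS, which does the same with $(1+o(1))KL/\log_2(KL)+O(K\log L)$ measurements. For $K=N^{o(1/\log\log N)}$ this is optimal among all deterministic algorithms, including the leading constant. Without the condition, J-AHS approximates every signal in $\ell_1$ nearly as well as the best non-negative sparse vector, from $(1+o(1))KL/\log_2L$ measurements. This number is optimal for all $K$, again including the constant. The lower bounds allow arbitrary real sensing vectors and exact answers.

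## I. Introduction

Compressed Sensing (CS) recovers the $K$ dominant coefficients of an $N$-dimensional signal from $O(K\log(N/K))$ linear measurements [2]. One sensing matrix works for all signals, and no non-adaptive scheme achieves a smaller order [3], [4]. For the usual guarantee, which covers all sign patterns, deterministic adaptive schemes do no better. The reason is that the measurements they take on the zero signal already form an almost equally good non-adaptive scheme, see [5]. This argument does not apply when the dominant coefficients cannot cancel each other.

Schütze et al. studied such signals and proposed $K$-AHS [1]. It descends a binary tree of coefficient sums and keeps the $K$ largest sums at each level. They proved that it takes at most $2K\log_2(N/K)$ measurements, and that it collects the $k$ largest coefficients under a condition $u>r$, recalled in Section III-A. Similar bisection schemes were analyzed for noisy measurements by Davenport and Arias-Castro [6] and by Malloy and Nowak [7]. None of them lowers the order of the number of measurements.

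Indyk et al. showed that randomized adaptive sensing needs only $O(K\log\log(N/K))$ measurements [8], and Nakos et al. improved the dependence on the accuracy [9]. Price and Woodruff proved a lower bound $\Omega(\log\log N)$ [10], and Kamath and Price treated a limited number of rounds [11]. These algorithms, however, fail with some probability, whereas the guarantee of $K$-AHS holds with certainty. We know of no earlier deterministic guarantee of that kind with $o(K\log(N/K))$ measurements.

Novak showed that deterministic adaptivity can help on convex classes that are not symmetric [12]. Krieg et al. bounded the largest possible gain in the error [5], [13]. Their bounds leave a factor polynomial in the number of measurements, so they do not determine the complexities considered here.

### A. Contribution and Structure of this Article

Section II introduces J-AHS, which guesses many branchings of the sensing tree at once. A wrong guess is caused either by dominant coefficients that part ways or by signal mass that is left behind. Neither can happen often. Section III proves the resulting guarantees (Theorems 1 and 2), and Section IV proves the lower bounds (Theorem 3).

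The table lists the deterministic bounds, with $L\approx\log_2(N/K)$ and factors $1\pm o(1)$ omitted.

| Guarantee | Previously | J-AHS | Lower bound |
|---|---|---|---|
| collect the $k\le K$ largest coefficients if $u>r$ | $2KL$ [1] | $\dfrac{KL}{\log_2(KL)}+O(K\log L)$ | $\dfrac{KL}{\log_2(KL)}$ |
| $\ell_1$ error bound (6) for all signals | $\Theta(KL)$ non-adaptively, for a constant error factor [2], [3] | $\dfrac{KL}{\log_2L}$ | $\dfrac{KL}{\log_2L}$ |

The saving over $K$-AHS is thus at least of order $\log\log(N/K)$ for every $K$. For $K=N^{\Omega(1)}$, the first row gives $O(K\log\log(N/K))$ measurements without randomness.

## II. The J-AHS Algorithm

### A. Prerequisite

Let $x\in\mathbb R^N$ be the signal and $a=\Psi x$ its coefficient vector under a known invertible transform. The sensing vector $\Psi^Tf$ returns $\langle f,a\rangle$, so we work with $a$ directly. As in [1], measurements are exact, $N$ is a power of 2 (after padding with zeros), and $1\le K<N/4$. We write $\log$ for $\log_2$ and set
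$$L=\log N-\lfloor\log K\rfloor-2,\qquad \Pi=2^L .$$
Throughout, $L$ exceeds a sufficiently large absolute constant. All $o(\cdot)$ terms refer to $L\to\infty$ and are uniform in $K$.

For an index set $A$, let $a_A$ be the restriction of $a$ to $A$, and let $a(A)=\sum_{i\in A}a_i$.

### B. Sensing Tree

We cut the index set into $N/\Pi\le4K$ *blocks* of $\Pi$ consecutive indices. The indices of a block carry distinct binary *addresses* of length $D$. A *node* of level $l$ consists of the indices of one block whose first $D-l$ address bits have prescribed values. By default, $D=L$ and the address of an index is its position in its block. This gives the sensing tree of [1]. Longer addresses are used only with Lemma 3.

Fix an integer $h\ge2$, and let $J$ be the power of 2 in $[h\log h,\,2h\log h)$. A *cell* $(A,l,j)$ is a non-empty subset $A$ of a node of level $l$, together with a *jump length* $j$ that divides both $l$ and $J$. We often denote the cell just by $A$. A *fresh* cell of level $l$ has $j=\gcd(l,J)$.

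A cell of level $l\ge1$ is *open*. A cell of level 0 is a single index, whose coefficient has been *collected*.

### C. Sensing Procedure

J-AHS maintains a partition of the index set into cells with known sums.

**Algorithm 1 (J-AHS).** The inputs are the addresses, the parameter $h$, and a measurement budget.

1. Measure the sum of each block, and make the block a fresh cell of level $D$.
2. While the budget allows it and some open cell has a non-zero sum, *refine* an open cell $(A,l,j)$ with maximal $|a(A)|$:
   - If $j=1$, split $A$ by the next address bit and measure the sum of one part. Both parts become fresh cells of level $l-1$.
   - If $j\ge2$, cut the next $j$ address bits into $\lceil j/h\rceil$ digits of at most $h$ bits. For each digit $c$, with value $c(i)$ at index $i$, measure $y_c=\sum_{i\in A}c(i)a_i$. Round $y_c/a(A)$ to the nearest possible value of that digit. The rounded digits specify a node $\hat v$ of level $l-j$. Measure $a(A\cap\hat v)$. Replace the cell by the fresh cell $A\cap\hat v$ of level $l-j$ and the *remainder* $(A\setminus\hat v,\,l,\,j/2)$.

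In both cases the sum of the second part follows by subtraction, and empty parts are dropped. A refinement costs at most $j/h+2$ measurements. Even without a budget, the run is finite.

Reading a position from the ratio of two measurements is a standard device, used for instance in [8]. The next lemma says when it works. Put $Q_j=2^{\min\{h,j\}}$.

**Lemma 1.** *Suppose $(A,l,j)$ is refined, $j\ge2$, and a node $v$ of level $l-j$ satisfies $\|a_{A\setminus v}\|_1\le|a(A)|/(2Q_j)$. Then $\hat v=v$.*

*Proof.* Since $a(A)\ne0$, the node $v$ meets $A$. Each digit has a constant value $c(v)$ on $v$, and
$$|y_c-c(v)a(A)|\le(Q_j-1)\|a_{A\setminus v}\|_1<|a(A)|/2.\qquad\blacksquare$$

### D. Signal Reconstruction

The estimate $\hat a$ equals $a$ on the collected indices and is zero elsewhere. The output is $\hat x=\Psi^{-1}\hat a$. Further refinements never increase the error in any coefficient.

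### E. Sampling Complexity

The cells of a run form a forest, in which the children of a cell are the parts that replace it. Two cells are disjoint unless one descends from the other.

Let $S$ be a set of at most $K$ indices. Consider an initial part of a run in which every refined cell meets $S$. The cells refined in this part form a forest with at most $K$ leaves, so they can be partitioned into at most $K$ downward paths.

Call a refined cell $(A,l,j)$ *separating* if $A\cap S$ meets at least two nodes of level $l-j$. Otherwise let $v$ be the node of that level containing $A\cap S$, and put $R_A=A\setminus v$. Call such a cell *disturbed* if
$$\|a_{R_A}\|_1>\frac{|a(A)|}{2Q_j}.\tag{1}$$
Let $E_j$ be the number of disturbed cells of jump length $j$. Sums over $j$ run through powers of 2.

**Lemma 2.** *In this part of the run the following holds.*

*(a) If $A$ is not separating and $A'$ is a refined proper descendant of $A$ with the same jump length, then $A'\subseteq A\setminus R_A$. For fixed $j$, the sets $R_A$ are therefore pairwise disjoint. They do not meet $S$.*

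*(b) The number of measurements is at most*
$$\frac{KD}{h}\Big(1+\frac2{\log h}\Big)+O(K\log h)+2\sum_{j<J}\Big(\frac jh+2\Big)E_{2j}.\tag{2}$$
*The last term is $O(\log h\cdot\max_jE_j)$.*

*Proof.* From a cell to its child, either the level drops or the jump length is halved. Hence a proper descendant $A'$ of $(A,l,j)$ with jump length $j$ has a lower level. Both levels are multiples of $j$, so $A'$ lies in one node of level $l-j$. If $A'$ is refined, it meets $S$. This proves (a).

If $A$ is separating, the same observation gives $A'\cap S\subsetneq A\cap S$. So the sets $A\cap S$ of the separating cells of length $j$ are distinct. They have at least two elements, and any two are nested or disjoint. There are at most $K-1$ such sets.

Call a refinement a *miss* if its remainder is refined too. If a cell of length $j\ge2$ is neither separating nor disturbed, its remainder is $R_A$ by Lemma 1. This set does not meet $S$ and is not refined. Thus there are at most $K+E_j$ misses of length $j$.

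Now follow one of the at most $K$ paths. Assign to the cell $(A,l,j)$ the dyadic interval $I=(l-j,l]$. After a miss, the next interval is the upper half of $I$. After a descent, it is the longest dyadic interval of length at most $J$ with upper end $l-j$. No interval occurs twice.

We claim that every dyadic interval of length at most $J$ that strictly contains the current interval either strictly contains the first interval of the path or belongs to an earlier miss on the path. This is true at the start and is preserved by a miss. Suppose the path descends from $I$ to $I'$, and a dyadic interval of length at most $J$ strictly contains $I'$. By the maximality of $I'$, it extends above $I'$. It then meets both $I$ and $I'$, so it strictly contains $I$, and the claim follows by induction.

Consequently, an interval of length $j<J$ on the path is a half of either a missed interval or the interval of length $2j$ that contains the first one. Over all paths, there are at most $2(K+E_{2j})+2K$ refinements of length $j<J$. There are at most $KD/J$ refinements of length $J$. We multiply by the cost $j/h+2$ and add the at most $4K$ initial measurements. Since
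$$\sum_{j<J}(j/h+2)\le J/h+2\log J=O(\log h),$$
this gives (b). ∎

## III. Sensing Quality

### A. Sufficient Condition to Collect the $k$ Largest Coefficients

Let $S$ index the $k\le K$ coefficients of largest magnitude, which we call *significant*, and let $z=a-a_S$. Following [1], define
$$u=\min_{\emptyset\ne U\subseteq S}|a(U)|,\qquad r=\max_{|U|\le2\Pi-1}\|z_U\|_1 .$$
The condition of [1, Theorem 2] is
$$u>r.\tag{3}$$

We have corrected an index here. In [1], $r$ is printed as the sum over the ranks $k+1,\dots,2\Pi-1$, but the proof there needs the ranks $k+1,\dots,k+2\Pi-1$, as above. The correction is necessary. For $N=32$ and $k=K=4$ the printed sum is empty, yet $K$-AHS fails on four blocks $(3,0)$ and twelve blocks $(2,2)$.

Condition (3) allows $r$ to be arbitrarily close to $u$. The denominator $a(A)$ in Algorithm 1 can then be arbitrarily small. This matters only for small $K$, where we prevent it by choosing the addresses adaptively. The construction combines hashing modulo primes, as in [14], with the squared polynomials familiar from non-negative sparse recovery [15].

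**Lemma 3.** *Let $K<\log^2L$. There are $D=L+O(\log^{12}L)$ and $\gamma\in(0,1)$ with $\log(1/\gamma)=O(\log^{12}L)$ such that the following holds. From $O(L/\log^2L)$ measurements one can deterministically compute addresses of length $D$ for which, under (3), every set $A$ that meets $S$ and lies in a node of level $L$ satisfies $|a(A)|\ge\gamma u$.*

*Proof.* Put $P=2^{\lceil\log^{10}L\rceil}$ and $\gamma=P^{-7K}$. By Chebyshev's estimate, the interval $(P/2,P)$ contains $\Omega(P/\log P)$ primes. Fix a set $\mathcal P$ of $\lceil8K^2L/\log(P/2)\rceil$ of them.

Each block $B$ is treated separately. For $p\in\mathcal P$, define $b^p\in\mathbb R^P$ by
$$b^p_t=a(\{i\in B:\ i\bmod p=t\}),\qquad0\le t<P.$$
For $b\in\mathbb R^P$, let $\mu(b)$ be the vector of the moments $\sum_t(t/P)^db_t$, $0\le d\le4K$. Then $\|\mu(b)\|_\infty\le\|b\|_1$. We measure all $\mu(b^p)$. Over all blocks this takes $O(K^2|\mathcal P|)=O(L/\log^2L)$ measurements.

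For $s=1,\dots,K$, choose $p_s\in\mathcal P$ to maximize
$$\Delta_s(p)=\min_{\|b\|_0\le s}\|\mu(b^p)-\mu(b)\|_\infty .$$
The new address of $i\in B$ consists of $i\bmod p_1,\dots,i\bmod p_K$, followed by its default address. Thus $D=L+K\log P$.

Suppose that $A\subseteq B$ meets $S$, lies in a node of level $L$, and has $|a(A)|<\gamma u$. Then $|z(A)|>(1-\gamma)u$. Changing the sign of $a$ does not change $\Delta_s$, so we may assume $z(A)<-(1-\gamma)u$. Since $\|z_B\|_1<u$, the entries of $z_B$ that are positive or lie outside $A$ have total magnitude less than $\gamma u$.

Let $s=|S\cap B|$. Modulo $p_s$, all indices of $A$ are congruent to one element of $S\cap B$. Hence $b^{p_s}$ is within $\ell_1$ distance $\gamma u$ of an $s$-sparse vector. By the choice of $p_s$,
$$\Delta_s(p)\le\gamma u\quad\text{for all }p\in\mathcal P.\tag{4}$$

Two distinct indices of $B$ differ by less than $2^L$. They are therefore congruent modulo at most a fraction $1/(8K^2)$ of the primes in $\mathcal P$. For a uniformly chosen $p$, the residues of $S\cap B$ fail to be distinct with probability at most $1/16$. The $\ell_1$ mass of $z_B$ on these residues has mean at most $u/8$, so it exceeds $u/4$ with probability at most $1/2$. Fix a prime $p$ for which neither happens, and let $F_0$ be the set of these $s$ residues. Then
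$$|b^p_t|\ge\tfrac34u\quad(t\in F_0),\qquad\sum_{t\notin F_0}b^p_t\le-(1-2\gamma)u+\tfrac14u\le-\tfrac12u .$$
Let $b$ attain $\Delta_s(p)$, and put $g=b^p-b$. The support of $b$ either equals $F_0$ or omits a point of $F_0$. In both cases $\|g\|_1\ge u/2$.

Let $F=F_0\cup\operatorname{supp}b$, so that $|F|\le2K$. Outside $F$, the positive entries of $g$ sum to at most $\gamma u$. If $q(t)$ is a product of at most $4K$ factors $t-t'$ with $0\le t'<P$, then (4) gives
$$\Big|\sum_tq(t)g_t\Big|\le\beta:=(2P)^{4K}\gamma u .$$
First take $q(t)=\prod_{t'\in F}(t-t')^2$. It vanishes on $F$ and lies in $[1,P^{4K}]$ at all other $t$. Therefore
$$\sum_{t\notin F}|g_t|\le-\sum_tq(t)g_t+2\sum_tq(t)\max\{g_t,0\}\le3\beta .$$
Next, for $t_0\in F$, take $q(t)=\prod_{t'\in F\setminus\{t_0\}}(t-t')$. This gives $|g_{t_0}|\le\beta+3P^{2K}\beta$. Altogether,
$$\|g\|_1\le11KP^{2K}\beta=11K(16/P)^Ku<u/2,$$
a contradiction. ∎

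**Theorem 1.** *Let $\Lambda=\log(KL)$ and $h=\min\{L,\lfloor\Lambda-16\log\Lambda\rfloor\}$. Use the addresses of Lemma 3 if $K<\log^2L$, and the default addresses otherwise. There is a total budget*
$$M=(1+o(1))\frac{KL}{\log(KL)}+O(K\log L),\tag{5}$$
*depending only on $N$ and $K$, with which J-AHS collects all significant coefficients of every signal that satisfies (3).*

*Proof.* Suppose that an open cell $A$ meets $S$. Then $|a(A)|\ge u-r>0$. If another current cell $B$ does not meet $S$, then $A\cup B$ has at most $2\Pi-1$ indices outside $S$. As in [1], it follows that
$$|a(A)|\ge u-\|z_A\|_1>\|z_B\|_1\ge|a(B)|.$$
So every refined cell meets $S$ until all of $S$ is collected. We apply Lemma 2 to this part of the run. Note that $h\to\infty$, $h\le L$, and $2^h\le KL/\Lambda^{16}$. The first two terms of (2) are of the form (5), and it remains to bound the third.

*Case $K\ge\log^2L$.* Call a refined cell *weak* if $\|z_A\|_1>u/2$. By (3), two weak cells cannot be disjoint. They therefore lie on one path, and at most $L/j$ of them have length $j$. Their contribution to the third term is at most
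$$\sum_{j<J}\Big(\frac jh+2\Big)\frac Lj=O(L).$$

Consider the disturbed cells of length $j$ that are not weak. They satisfy $|a(A)|\ge u/2$, and hence $\|z_{R_A}\|_1>u/(4Q_j)$ by (1). Only one level in $(L-j,L]$ is a multiple of $j$, and it holds at most $K$ of these cells.

All the others lie in the at most $K$ nodes of level $L-j$ that meet $S$. These nodes contain at most $K2^{-j}\Pi$ indices, on which $z$ has $\ell_1$ mass at most $(K2^{-j}+1)r$. By Lemma 2(a), the number of such cells is at most
$$4Q_j(K2^{-j}+1)\le4K+4\cdot2^h .$$

The third term is thus $O(L+(K+2^h)\log h)$. Both $L$ and $2^h\log h$ are $o(KL/\Lambda)$, which proves (5).

*Case $K<\log^2L$.* The measurements of Lemma 3 add $o(KL/\Lambda)$. At most $K(D-L)$ refined cells of a given length have a level above $L$. For the other refined cells, put
$$\Phi(A)=(1+\gamma)u-\|z_A\|_1\in[\gamma u,2u].$$
Lemma 3 gives $|a(A)|\ge\max\{\gamma u,\,u-\|z_A\|_1\}\ge\Phi(A)/2$.

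If $A$ is disturbed and $A'$ is a later cell of the same length on the same path, then Lemma 2(a) and (1) give
$$\Phi(A')\ge\Phi(A)+\|z_{R_A}\|_1\ge(1+2^{-h-2})\Phi(A).$$
So a path contains at most $1+2^{h+2}\log(2/\gamma)$ such disturbed cells of each length. Using $K<\log^2L\le\Lambda^2$, we obtain
$$E_j=O(K2^h\log^{12}L)=O(KL/\Lambda^2).$$
The third term of (2) is therefore $o(KL/\Lambda)$. ∎

### B. Error Bounds for Arbitrary Signals

We now drop condition (3). Define
$$\sigma_k(a)=\min_{\|b\|_0\le k}\|a-b\|_1,\qquad\sigma_k^+(a)=\min_{\|b\|_0\le k,\ b\ge0}\|a-b\|_1 .$$
The second quantity is small if the dominant coefficients are positive. The remaining coefficients may have either sign.

**Theorem 2.** *Let $h=\lfloor\log L-2\log\log L\rfloor$, and use the default addresses. There is a budget $M=(1+o(1))KL/\log L$ with which J-AHS achieves*
$$\|a-\hat a\|_1\le\Big(2+\frac k{K+1-k}\Big)\sigma_k^+(a)\tag{6}$$
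*for every $a\in\mathbb R^N$ and every $0\le k\le K$. If $a\ge0$, then also*
$$\|a-\hat a\|_\infty\le\frac{\sigma_k(a)}{K+1-k},\qquad\|a-\hat a\|_1\le\frac{K+1}{K+1-k}\,\sigma_k(a).\tag{7}$$

The first bound in (7) has the form known from counter algorithms for data streams [16].

*Proof.* Put $\tau=\sigma_k(a)/(K+1-k)$. Consider the run without a budget, up to the first moment at which all open cells have $|a(A)|\le\tau$. Every cell refined before that moment has $|a(A)|>\tau$.

Let $S_0$ index the $k$ coefficients of largest magnitude. The leaves of the forest of refined cells are disjoint. Each leaf that avoids $S_0$ carries more than $\tau$ of the mass $\sigma_k(a)$ outside $S_0$. Hence there are at most $K-k$ such leaves. Adding one index from each of them to $S_0$ gives a set $S$ with $|S|\le K$ that meets every refined cell.

We apply Lemma 2 with this set. A disturbed cell has $\|a_{R_A}\|_1>\tau/2^{h+1}$. For fixed $j$, the sets $R_A$ are disjoint and avoid $S_0$, so $E_j\le2^{h+1}(K+1)$. If $\tau=0$, there are no disturbed cells. By (2), the moment in question is reached within
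$$\frac{KL}h\Big(1+\frac2{\log h}\Big)+O(K2^h\log h)=(1+o(1))\frac{KL}{\log L}$$
measurements. This bound does not depend on $a$ or $k$.

At that moment the open cells partition the uncollected indices. Let $b$ attain $\sigma_k^+(a)$, and put $z=a-b$. At most $k$ open cells meet the support of $b$, and each of them satisfies
$$\|a_A\|_1\le b(A)+\|z_A\|_1\le\tau+2\|z_A\|_1 .$$
On the other cells, $a_A=z_A$. The total error is at most $k\tau+2\sigma_k^+(a)$. Since $\sigma_k\le\sigma_k^+$, this proves (6).

If $a\ge0$, every open cell has $\|a_A\|_1\le\tau$. The error is then at most $\tau$ in $\ell_\infty$ and at most $k\tau+\sigma_k(a)$ in $\ell_1$. ∎

### C. Application to Signal Models

The three models of [1] are covered as follows. We normalize the largest magnitude to 1.

*1) $k$-Sparse Model:* Here $r=0$, so Theorem 1 applies unless some non-empty set of non-zero coefficients sums to zero.

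*2) Exponential Model:* Let the magnitude of rank $n$ be $q^{1-n}$ with $q\ge2$. Then $u\ge q^{1-k}$ and $r<q^{1-k}/(q-1)$. Theorem 1 applies for every $k\le K$.

*3) Power Law Model:* Let the magnitude of rank $n$ be $n^{-\alpha}$. For arbitrary signs, Theorem 1 applies with $k=1$ if $\zeta(\alpha)\le2$. For non-negative coefficients, any $\alpha>1$ will do. Take $K$ even and $k=K/2$ in (7), and use $\sigma_k(a)\le k^{1-\alpha}/(\alpha-1)$. It follows that all ranks $n<(\alpha-1)^{1/\alpha}K/2$ are collected.

## IV. Lower Bounds

### A. Rounding the Answers

An exact measurement can carry any number of bits. We show that a small perturbation of the signal makes all answers of a given algorithm cheap to describe.

Fix a deterministic adaptive algorithm that takes at most $m$ measurements, where $1\le m\le N$. If it is specified only on some class of signals, extend it arbitrarily. By skipping redundant measurements and appending others, we may assume that every run uses exactly $m$ linearly independent sensing vectors.

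Let $X\in\{0,1\}^N$ be the indicator vector of a uniformly random $k$-subset, and let $H$ denote entropy in bits. Tracking the posterior distribution of the support follows [10], [11]. Here, however, the perturbation is built during the run and depends on the algorithm. The weights $\pi_t$ below are akin to those of optimal experimental design [17].

**Lemma 4.** *Let $T=m+k(1+\ln(N/k))$ and $0<\rho\le k$. There are functions $Y$ and $Z$ of $X$ such that $Y$ determines the run on $X+Z$, and*
$$\mathbb E\|Z\|_1\le\frac\rho2,\qquad H(Y)\le m\log\frac{14T^2}{m\rho}.$$

*Proof.* Put $\delta=\rho/T\le1$. We construct integers $Y=(Y_1,\dots,Y_m)$ such that $Y_1,\dots,Y_t$ determine the first $t$ answers. Let $V_t$ be the span of the first $t$ sensing vectors, and let $W_t$ be the affine space of signals consistent with their answers. Put
$$p_t=\mathbb E[X\mid Y_1,\dots,Y_t].$$
This is a non-negative martingale whose coordinates sum to $k$. Products and maxima of vectors are taken coordinatewise.

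*Construction.* Suppose that $t-1$ steps have been taken and have produced probability vectors $\pi_1,\dots,\pi_{t-1}$. Let $g$ be the next sensing vector, and put
$$\bar w=\max_{0\le s<t}p_s+\pi_1+\dots+\pi_{t-1}>0 .$$
Let $f$ minimize $\sum_i\bar w_if_i^2+\max_if_i^2$ over $g+V_{t-1}$. Then $f\notin V_{t-1}$.

The subdifferential of $\max_if_i^2$ consists of the vectors $2\pi f$, where $\pi$ is a probability vector supported on the maximizing indices. By optimality, there is such a vector $\pi_t$ for which $w_t=\bar w+\pi_t$ satisfies $w_tf\perp V_{t-1}$. Rescale $f$ to a vector $f_t$ with $\sum_iw_{t,i}f_{t,i}^2=1$. Then
$$w_tf_t\perp V_{t-1},\qquad\|f_t\|_\infty\le1,\qquad\sum_ip_{t-1,i}f_{t,i}^2\le1.\tag{8}$$
All these objects depend only on $Y_1,\dots,Y_{t-1}$, and $w_t$ is non-decreasing in $t$.

Let $Y_t$ be an integer nearest to $\langle f_t,X-p_{t-1}\rangle/\delta$, and set $y_t=\langle f_t,p_{t-1}\rangle+\delta Y_t$. Thus
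$$|y_t-\langle f_t,X\rangle|\le\delta/2.\tag{9}$$
Define $W_t=\{a\in W_{t-1}:\langle f_t,a\rangle=y_t\}$. This space is non-empty, and $\langle g,\cdot\rangle$ is constant on it. That constant is the answer to $g$.

*Size of the perturbation.* Let
$$d_t=\min\Big\{\sum_iz_i^2/w_{t,i}:\ X+z\in W_t\Big\},\qquad d_0=0 .$$
Let $z$ minimize the same quadratic form subject only to $X+z\in W_{t-1}$. Its value is at most $d_{t-1}$, because the weights do not decrease. By the Lagrange condition, $z=w_tv$ for some $v\in V_{t-1}$. Hence $\langle f_t,z\rangle=0$ by (8).

With $\varepsilon=y_t-\langle f_t,X\rangle$, the point $X+z+\varepsilon w_tf_t$ therefore lies in $W_t$, and the quadratic form has grown by exactly $\varepsilon^2$. By (9), $d_m\le m\delta^2/4$.

Let $Z$ attain $d_m$. Since $X+Z\in W_m$, the run on $X+Z$ has the constructed answers. Doob's maximal inequality gives $\Pr[\max_sp_{s,i}\ge\theta]\le k/(N\theta)$ for $0<\theta\le1$. Integrating,
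$$\mathbb E\max_sp_{s,i}\le\frac kN\Big(1+\ln\frac Nk\Big),$$
and so $\mathbb E\|w_m\|_1\le T$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|Z\|_1\le\mathbb E\sqrt{d_m\|w_m\|_1}\le\frac\delta2\sqrt{mT}\le\frac\rho2 .$$

*Entropy of the answers.* Put $\xi_t=\langle f_t,p_t-p_{t-1}\rangle$. Taking conditional expectations in (9), given $Y_1,\dots,Y_t$, shows that $|\xi_t-\delta Y_t|\le\delta/2$.

For $p>0$ and $q\ge0$ we have $\theta q\le q\ln(q/p)-q+pe^\theta$. If $|\theta|\le1$, then $e^\theta\le1+\theta+\theta^2$, and hence
$$\theta(q-p)\le q\ln(q/p)-q+p+p\theta^2 .$$
We apply this with $p=p_{t-1,i}$, $q=p_{t,i}$ and $\theta=\pm f_{t,i}$, and sum over $i$. Indices with $p_{t-1,i}=0$ also have $p_{t,i}=0$ and are omitted. By (8),
$$|\xi_t|\le1+\sum_ip_{t,i}\ln\frac{p_{t,i}}{p_{t-1,i}} .$$
By the martingale property, the expectations telescope:
$$\sum_{t=1}^m\mathbb E|\xi_t|\le m+\mathbb E\sum_ip_{m,i}\ln p_{m,i}+k\ln\frac Nk\le T .$$
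The average of $\mathbb E|Y_t|$ over $t$ is therefore at most $\frac12+\frac T{m\delta}$.

The geometric distribution maximizes entropy on the non-negative integers for a given mean. Adding one bit for the sign gives $H(Y_t)\le\log(2e(1+\mathbb E|Y_t|))$. Subadditivity and concavity now yield
$$H(Y)\le m\log\Big(2e\Big(\frac32+\frac T{m\delta}\Big)\Big)\le m\log\frac{14T}{m\delta}.\qquad\blacksquare$$

The perturbed signal in Lemma 4 may have negative entries. A coarser rounding avoids them.

**Lemma 5.** *Let $0<\delta\le1$. There are functions $Y$ and $Z$ of $X$ such that $Y$ determines the run on $X+Z$, and*
$$X+Z\ge0,\qquad\|Z\|_1\le2km\delta,\qquad H(Y)\le m\log(1+1/\delta).$$

*Proof.* Let $W_t$ now be the compact convex set of non-negative vectors with sum $k$ that are consistent with the first $t$ answers. We maintain a point $a\in W_t$, starting from $a=X$.

Let $[\alpha,\beta]$ be the range of the next measurement on $W_t$. On the subset $(1-\delta)a+\delta W_t$, its range is a subinterval of length $\delta(\beta-\alpha)$. This subinterval contains a number $\alpha+Y_{t+1}\delta(\beta-\alpha)$ with an integer $0\le Y_{t+1}\le1/\delta$. We give this answer and move $a$ to a point of the subset that attains it. Each move has $\ell_1$ length at most $2k\delta$. Let $Z$ be the total displacement. ∎

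### B. Optimality of the Sampling Complexity

**Theorem 3.** *Let $k\ge1$, $C\ge1$ and $\lambda=\log(N/k)$. A deterministic adaptive algorithm needs at least $(1-o(1))k\lambda/\Lambda$ measurements in the worst case, where*

*(a) $\Lambda=\log(k\lambda)$, if it collects the $k$ significant coefficients whenever (3) holds;*

*(b) $\Lambda=\log(C\lambda)$, if it achieves $\|a-\hat a\|_1\le C\sigma_k^+(a)$ for all $a\in\mathbb R^N$;*

*(c) $\Lambda=\log(Ck\lambda)$, if it achieves this error bound for all $a\ge0$.*

*The $o(1)$ term refers to $\lambda\to\infty$ and is uniform in $k$ and $C$.*

*Proof.* We may assume $1\le m\le k\lambda/\Lambda$. For large $\lambda$, we then have $m\le N$ and $T\le k\lambda$. Moreover, $m\log(k\lambda/m)\le k\lambda(\log\Lambda)/\Lambda=o(k\lambda)$. The entropy bound of Lemma 4 becomes
$$H(Y)\le m\log(14k\lambda/\rho)+o(k\lambda).$$
We use it with $\rho=1/\log\lambda$ in case (a), and with $\rho=k/(C\log\lambda)$ in case (b). In case (c), we use Lemma 5 with $\delta=1/(Cm\log\lambda)$. In all three cases,
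$$H(Y)\le(1+o(1))m\Lambda+o(k\lambda).\tag{10}$$

Next we show that $Y$ determines a vector $\hat X\in\{0,1\}^N$ with $\mathbb E\|\hat X-X\|_1\le\eta k$, where $\eta=8/\log\lambda$.

In case (a), let $\hat X$ mark the $k$ collected coefficients of largest magnitude, or all of them if there are fewer. If $\|Z\|_1<1/2$, the significant indices of $X+Z$ form the support of $X$, and $u>1/2>r$. In that event $\hat X=X$. By Markov's inequality, the event fails with probability at most $1/\log\lambda$. The error is always at most $2k$.

In cases (b) and (c), we have $\sigma_k^+(X+Z)\le\|Z\|_1$. Hence $\|\hat a-X\|_1\le(C+1)\|Z\|_1\le2C\|Z\|_1$. Rounding each entry of $\hat a$ to $\{0,1\}$ at most doubles this error, which gives the claim.

By subadditivity and the concavity of the binary entropy function,
$$H(X\mid Y)\le\eta k\log\frac{eN}{\eta k}=o(k\lambda).$$
Since $H(X)=\log\binom Nk\ge k\lambda$, it follows that $H(Y)\ge(1-o(1))k\lambda$. Comparison with (10) completes the proof. ∎

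Part (a) with $k=K$ matches the first term of (5). The second term is negligible if $\log K=o(L/\log L)$. In this range, which is $K=N^{o(1/\log\log N)}$, the deterministic sampling complexity under condition (3) is therefore
$$(1+o(1))\,\frac{K\log(N/K)}{\log K+\log\log(N/K)} .$$

For Theorem 2, take $k=K-\lfloor K/\log L\rfloor=(1-o(1))K$. The factor in (6) is then at most $C=2+\log L$. By part (b), the deterministic sampling complexity of guarantee (6) is, for all $K$,
$$(1+o(1))\,\frac{K\log(N/K)}{\log\log(N/K)} .$$

For a single $k$ and a fixed error factor $C>2$, take $K=k+\lfloor k/(C-2)\rfloor$ in Theorem 2. Together with part (b), this shows that the complexity is $\Theta(k\lambda/\log\lambda)$. Non-adaptive schemes need $\Omega(k\lambda)$ measurements for the same task, since the packing argument of [3] uses only small $\ell_1$ perturbations of binary $k$-sparse vectors.

## V. Conclusion and Discussion

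The guarantee of $K$-AHS does not require as many measurements as CS. Guessing several branchings at once saves an unbounded factor without introducing any probability of failure. The same algorithm gives an error bound for all signals at the asymptotically optimal deterministic cost.

Two gaps remain. First, we do not know whether the term $O(K\log L)$ in (5) is needed when $K$ is a power of $N$. Since $K$ measurements are needed to determine $K$ values, (5) is always within a factor $O(\log L)$ of the optimum. Second, if all coefficients are promised to be non-negative, Theorem 3(c) matches the constant of Theorem 2 only for $K=L^{o(1)}$, and its order only for $K=L^{O(1)}$.

The results are asymptotic, and we have not run experiments. J-AHS uses integer weights below $2^h$ where $K$-AHS uses plain sums, and it refines one cell at a time. It also relies on the accuracy of the measurements, and its behavior under measurement noise is left open.

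## References

[1] H. Schütze, E. Barth, and T. Martinetz, "Adaptive hierarchical sensing for the efficient sampling of sparse and compressible signals," arXiv:1807.05371, 2018.

[2] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[3] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010, arXiv:1106.0365.

[4] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," arXiv:1002.0672, 2010.

[5] D. Krieg, E. Novak, and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.

[6] M. A. Davenport and E. Arias-Castro, "Compressive binary search," arXiv:1202.0937, 2012.

[7] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," arXiv:1306.6239, 2013.

[8] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," in *Proc. FOCS*, 2011, arXiv:1110.3850.

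[9] V. Nakos, X. Shi, D. P. Woodruff, and H. Zhang, "Improved algorithms for adaptive compressed sensing," arXiv:1804.09673, 2018.

[10] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. SODA*, 2013, arXiv:1205.3518.

[11] A. Kamath and E. Price, "Adaptive sparse recovery with limited adaptivity," in *Proc. SODA*, 2019.

[12] E. Novak, "Optimal recovery and $n$-widths for convex classes of functions," *J. Approx. Theory*, vol. 80, 1995.

[13] D. Krieg, E. Novak, and M. Ullrich, "On the power of adaption and randomization 2: Non-symmetric convex sets," arXiv:2610.33733, 2026.

[14] G. Cormode and S. Muthukrishnan, "Combinatorial algorithms for compressed sensing," in *Proc. SIROCCO*, 2006.

[15] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

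[16] R. Berinde, G. Cormode, P. Indyk, and M. J. Strauss, "Space-optimal heavy hitters with strong error bounds," in *Proc. PODS*, 2009.

[17] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, vol. 23, 1952.
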